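# Sharp model and generalization errors for NeuralODE with Runge–Kutta time integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A NeuralODE represents a probability density as the Jacobian determinant of a numerically integrated flow. Ehrhardt, Gottschalk and Riedlinger proved that maximum likelihood training is a PAC learning algorithm when the vector field is a ReQU network of depth $L$ and width $W$ with weights in $[-1,1]$, and the solver is the second order Runge–Kutta scheme. Their sample requirement is exponential in a power of the inverse precision.

We determine the two errors on which their analysis rests, in every dimension $d\ge4$. Put $B=W^{2^{L-1}}$. The worst case model error over densities of smoothness $s>1$ is $B^{-2s/d+o(1)}$, which is doubly exponentially small in the depth. The expected generalization error for $n$ samples is $B^{1+o(1)}\min\{1,\sqrt{B/n}\}$. Thus uniform convergence breaks down at $B=n^{1/3+o(1)}$. Nevertheless, networks of bounded width and depth at most $\log_2\log n$ attain the minimax rate up to an arbitrarily small power of $n$. The proofs store about $B$ bits in a chaotic orbit of the solver.

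**Key words.** NeuralODE • Runge–Kutta time integration • lower bounds • bit extraction • statistical learning theory.

**AMS subject classifications.** 68T05, 65L06, 41A25, 62G07.

## 1. Introduction

NeuralODE [7] is a generative model in which a neural network is the right hand side of an ordinary differential equation. The time-one map carries the data to a simple source measure, its Jacobian determinant is the model density, and the weights are fitted by maximum likelihood. On a computer, a numerical scheme takes the place of the flow.

The learning error is usually bounded by a model error plus a generalization error. Ehrhardt, Gottschalk and Riedlinger [9] estimate both for the explicit midpoint rule with step $h$ and ReQU networks with weights in $[-1,1]$. For targets generated by $C^k$ fields, their model error bound is $O(W^{-(k-1)/(d+1)}+h^2)$. Their bound on the expected generalization error is $48LW^2(8d\Lambda^5e^{\Lambda})^d/\sqrt n$, where $\Lambda\ge(2W)^{L2^L}$ bounds the Lipschitz constants of the networks. They trace their exponential sample requirement to the factor $e^\Lambda$.

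This leaves open how large the two errors really are. We show that for $d\ge4$ both are governed by $B=W^{2^{L-1}}$, which is roughly the largest speed such a network can produce. As $L,W\to\infty$,

$$\sup_\mu\varepsilon^{\rm model}=B^{-2s/d+o(1)},\qquad \mathbb E\,\varepsilon^{\rm gen}_n=B^{1+o(1)}\min\{1,\sqrt{B/n}\}.$$

The hypothesis space therefore behaves like a model with $B$ parameters, although it has only about $LW^2$ weights. The networks of [9] satisfy $B\le\log n$. The error decomposition used there works up to $B=n^{1/3-o(1)}$ and cannot work beyond $B=n^{1/3+o(1)}$. A direct likelihood argument goes further, and gives nearly minimax rates with $O(\log\log n)$ weights.

Upper bounds for the generalization error of neural ODEs in supervised learning appear in [10, 13]. For exactly integrated flows, Marzouk, Ren, Wang and Zech [14] prove nearly minimax Hellinger rates with networks whose size grows like a power of $n$. Approximation bounds in Kullback–Leibler divergence are given in [15]. We know of no earlier matching bounds for the model error or the likelihood generalization error of these spaces.

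Our construction uses depth only to multiply a small network by a factor close to $B$. This amounts to running a small system for a long time, during which it reads digits from its weights. The idea is bit extraction [3, 20], known for dynamical systems and recurrent networks from [11, 16]. Trading network size against parameter magnitude is studied in [12].

The closest constructions are those of Zhang, Lu and Zhao [21] and of [22]. In [21], $r$ iterations of a fixed-size ReLU network on $\mathbb R^{5d+5}$ approximate Lipschitz functions with error $O(r^{-1/d})$. In [22], fixed recurrences reach the rate $r^{-s/d}$. These results approximate function values, using auxiliary coordinates and a readout. A density model has no auxiliary coordinates, since every coordinate carries data. Its map must be invertible, its image must be the given domain, and the quantity to be approximated is its Jacobian determinant. We meet these constraints by compressing the data into tiny perturbations of one chaotic orbit. The orbit is found as in the anti-integrable limit of Aubry and Abramovici [2]. We erase intermediate results as in Bennett [5], and borrow occupied registers in the spirit of Ben-Or and Cleve [4].

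Like those of [9], our results concern real weights and exact arithmetic. The weights we construct have about $B$ significant digits, so we make no claim about practical training. Our constructions do not cover $d\le3$.

Section 2 defines the model and bounds its metric entropy. Section 3 writes transport maps as short programs and shows that the Runge–Kutta scheme can execute them. Section 4 proves the two-sided error bounds and the learning rates.

## 2. Generative Learning with Neural ODEs

Let $\Omega=\{y\in\mathbb R^d:|y|<1/2\}$, and let $\nu$ be the uniform distribution on $\Omega$. All densities are taken with respect to $\nu$. For a map $Z$ we write $\ell_Z=\log\det DZ$.

### 2.1. Runge–Kutta Integration

For a vector field $\eta$ on $\bar\Omega\times[0,1]$, let $\|\eta\|$ be the maximum of $1$, $\sup|\eta|$, $\sup\|D\eta\|$ and the spatial Lipschitz constant of the spatial Jacobian $D\eta$. Let $1/h\in\mathbb N$ and $t_k=kh$. The scheme is

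$$y_{k+1/2}=y_k+\tfrac h2\eta(y_k,t_k),\qquad y_{k+1}=y_k+h\,\eta(y_{k+1/2},t_{k+1/2}),\tag{2.1}$$

and $\Psi^h(\eta)$ denotes the map $y_0\mapsto y_{1/h}$.

Suppose that $\eta$ vanishes on $\partial\Omega$ and that $h\|\eta\|\le1/8$. Extend $\eta$ by zero. Half steps and full steps differ from the identity by contractions, so they are bijections of $\mathbb R^d$. They fix the complement of $\Omega$. Hence $\Psi=\Psi^h(\eta)$ is a diffeomorphism of $\Omega$, and $(\Psi^{-1})_*\nu$ has density $\exp\ell_\Psi$.

**Lemma 2.1 (Stability).** *Let $Z$ and $\tilde Z$ be compositions of $m\le1/h$ self-maps of $\Omega$, of the form $\mathrm{id}+hF_k$ and $\mathrm{id}+h\tilde F_k$ respectively. Suppose that $\|DF_k\|$, $\|D\tilde F_k\|$ and $\mathrm{Lip}(DF_k)$ are at most $M$, where $1\le M\le1/(2h)$. Then $|\ell_Z|\le2dM$. If also $\|F_k-\tilde F_k\|_{C^1}\le\epsilon$ and $|y-\tilde y|\le\epsilon$, then*

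$$|Z(y)-\tilde Z(\tilde y)|+|\ell_Z(y)-\ell_{\tilde Z}(\tilde y)|\le e^{C_dM}\epsilon .$$

*Proof.* The distances between the trajectories satisfy $r_{k+1}\le(1+hM)r_k+h\epsilon$, so $r_k\le2e^M\epsilon$. The function $\log\det$ is $2d$-Lipschitz on $\{\|A-I\|\le1/2\}$. Each step therefore contributes at most $2dhM$ to $|\ell_Z|$, and at most $2dh(Mr_k+\epsilon)$ to the difference of the log-determinants. ∎

For (2.1), the lemma applies with $M=2\max\{\|\eta\|,\|\tilde\eta\|\}$, and $\|F_k-\tilde F_k\|_{C^1}\le C\sup_t\|\eta-\tilde\eta\|_{C^1}$.

### 2.2. Neural Networks with ReQU Activation

Let $\mathtt{ReQU}(x)=\max\{x,0\}^2$. As in [9], the class $\mathcal{NN}(L,W)$ consists of the maps $\eta_\theta(y,t)$ given by $L-1$ ReQU layers of width at most $W$, followed by a linear map into $\mathbb R^d$. All weights and biases lie in $[-1,1]$. We put

$$B=W^{2^{L-1}}.$$

**Lemma 2.2 (Size of the Vector Fields).** *With $M=(C_dW)^{2^{L-1}}$ we have $\|\eta_\theta\|\le M$ and $\|\eta_\theta-\eta_{\theta'}\|_{C^1}\le M|\theta-\theta'|_\infty$.*

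*Proof.* Regard the pre-activations of layer $l$ as functions of $(y,t,\theta)$, with the maximum norm on the arguments. Let $a_l\ge1$ bound their values, their derivatives and the Lipschitz constants of their derivatives. The number $a_1$ depends only on $d$. By the product and chain rules we may take $a_{l+1}=8Wa_l^2$. Thus $8Wa_L=(8Wa_1)^{2^{L-1}}$. ∎

We call a family of ReQU networks *bounded* if their depths, widths, weights and biases are bounded by a constant. The identities $x^2=\mathtt{ReQU}(x)+\mathtt{ReQU}(-x)$ and $4xx'=(x+x')^2-(x-x')^2$ show that bounded networks are closed under sums, products and composition.

**Lemma 2.3 (Amplification).** *For every bounded family and every $\gamma\in(0,1)$ there is $L_0$ with the following property. If $L,W\ge L_0$, $v$ belongs to the family and $0\le N\le B^{1-\gamma}$, then $Nv\in\mathcal{NN}(L,W)$.*

*Proof.* Let $v$ have depth $L_1$. By homogeneity of ReQU, $cv$ has a representation with weights in $[-1,1]$, for a constant $c>0$.

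Reserve $V=\lfloor W/2\rfloor$ neurons in each layer. Give them pre-activation $1$ in the first layer, and in each later layer the sum of the reserved neurons of the previous one. Their pre-activation in layer $l$ is then $k_l=V^{2^{l-1}-1}$.

Let $x$ be a linear form in the other neurons of layer $l-1$, with coefficients in $[-1,1]$. Four neurons with pre-activations $\pm k_l\pm x$ express $k_lx$ as a linear form in layer $l$, with coefficients $\pm1/4$. Doing this for each component and for $l=L_1,\dots,L-1$ produces $cV^{2^{L-1}-2^{L_1-1}-(L-L_1)}v$. The factor exceeds $B^{1-\gamma}$ for large $L$ and $W$. Scaling down the last layer gives $Nv$. ∎

### 2.3. Empirical Risk Minimization

Fix $s>1$ and $H\ge2$. Write $C^s=C^{k,s-k}$ with $k=\lceil s\rceil-1$. The target space is

$$\mathcal T=\{\mu:\ \|f_\mu\|_{C^s(\bar\Omega)}\le H,\ f_\mu\ge1/H\}.$$

The proofs in [9] use that the fields vanish outside $\Omega$. Accordingly, let $\Theta$ be the compact set of parameters for which $\eta_\theta\in\mathcal{NN}(L,W)$ vanishes on $\partial\Omega\times[0,1]$. We always assume that $L$ and $W$ are large and that

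$$h\le B^{-L}.\tag{2.2}$$

This follows from the step size condition $h<1/(2\Lambda)$ of [9], and it implies $hM\le1/8$.

The hypothesis space consists of the measures $\mu_\theta$ with densities $f_\theta=\det D\Psi^h(\eta_\theta)$, for $\theta\in\Theta$. Let $X_1,\dots,X_n$ be independent samples from $\mu$, with empirical measure $\mu_n$. An empirical risk minimizer $\hat\mu_n$ is a measure $\mu_\theta$ that maximizes $\mu_n(\log f_\theta)$. The two errors are

$$\varepsilon^{\rm model}(\mu)=\inf_{\theta\in\Theta}\mathrm{KL}(\mu\|\mu_\theta),\qquad\varepsilon^{\rm gen}_n=\sup_{\theta\in\Theta}|(\mu_n-\mu)(\log f_\theta)|,$$

and they satisfy

$$\mathrm{KL}(\mu\|\hat\mu_n)\le\varepsilon^{\rm model}(\mu)+2\varepsilon_n^{\rm gen}.\tag{2.3}$$

**Lemma 2.4 (Metric Entropy).** *We have $|\log f_\theta|\le CM$. The covering numbers of $\{\log f_\theta\}$ in the uniform norm satisfy*

$$\log\mathcal N(\epsilon)\le CLW^2\big(M+\log_+(1/\epsilon)\big).$$

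*Moreover, for each $\gamma>0$ we have $LW^2M\le B^{1+\gamma}$ once $L$ and $W$ are large.*

*Proof.* Lemmas 2.1 and 2.2 give the first claim and show that $\theta\mapsto\log f_\theta$ is $e^{CM}$-Lipschitz. The set $\Theta$ lies in a cube of side $2$ and dimension at most $2LW^2$, which gives the second claim. The last claim follows from the formula for $M$. ∎

## 3. Existence of Programmable Flows

Let $d\ge4$. Fix $R\in\mathbb N$, let $Q$ be a large even integer, and put

$$K=Q^R,\qquad N=Q^{d(R+1)+1}.$$

Constants may depend on $d,s,H,R$ and on exponents fixed earlier. They never depend on $Q$, on $h$, on $\mu\in\mathcal T$ or on the sets $\Sigma$ below. *Bounded* means at most $C$, and *polynomial* means at most $Q^C$. We assume $h\le Q^{-C}$ for a sufficiently large constant $C$.

### 3.1. Circuits and Programs

A *circuit* is an acyclic arrangement of boundedly many gates acting on base $Q$ digits. Each gate is an arbitrary function from at most $d(R+1)$ digits to one digit. A function of integers of polynomial size is *cheap* if a circuit computes its sign and digits. Addition, multiplication, comparison and digit shifts are cheap by the school methods.

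Now let $F$ be a real function or map whose arguments and values have polynomial size. We call $F$ *cheap* if for every $p$ there are $p'$ and a circuit with the following property. For $x$ in the domain and any point of the grid of mesh $Q^{-p'}$ within $Q^{-p'}$ of $x$, the circuit returns a point of the grid of mesh $Q^{-p}$ within $Q^{-p}$ of $F(x)$. Here distances are measured in the maximum norm. Sums, products and compositions of cheap maps are cheap.

**Lemma 3.1 (Cheap Functions).**

1. *If $\|F\|_{C^r(\bar\Omega)}\le C_rK^r$ for every $r$, then $F$ is cheap.*
2. *The functions $1/u$, $u^{-1/2}$ and $\log u$ are cheap on $[Q^{-C},Q^C]$.*

*Proof.* 1. Divide $[-\frac12,\frac12]^d$ into cells of side $Q^{-R-1}$. A circuit finds a cell nearest to the input, and the index of that cell has $d(R+1)$ digits. For each cell, take the Taylor polynomial of degree $r$ at a nearest point of $\bar\Omega$. Its error at the relevant points is at most $C_r(KQ^{-R-1})^{r+1}=C_rQ^{-r-1}$. Its coefficients have polynomial size. After rounding, each of their boundedly many signs and digits is one gate applied to the cell index. Evaluating the polynomial is cheap, and $r$ is arbitrary.

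2. The two leading digits of the input and their position determine a number $u_0$ with $|u/u_0-1|\le2/Q$. Taylor expansion of degree $r$ at $u_0$ has error at most $C_rQ^{C-r-1}$. Conclude as before. ∎

For $\Sigma\subseteq\{1,\dots,N\}$, let $\#_\Sigma(u)$ be the number of $j\in\Sigma$ with $j<u$. We use three kinds of *instructions* on $\mathbb R^d$, where $a\ne b$:

- **Affine:** an affine map of positive determinant such that it and its inverse have polynomial coefficients.
- **Stretch:** $y_a\leftarrow y_ae^{\pm y_b}$, valid if $-CN<\pm y_b<C\log Q$.
- **Count:** $y_a\leftarrow y_a\pm\#_\Sigma(y_b)$, valid if $\operatorname{dist}(y_b,\mathbb Z)>Q^{-C}$.

A *program* is a composition of boundedly many instructions. It is *valid* at $y$ if all intermediate points have polynomial size and each instruction is valid when it is reached. A program without stretches can be run backwards, and we call it *reversible*.

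**Lemma 3.2 (Adding a Cheap Function).** *Let $G$ be a cheap integer function on $\{0,\dots,Q^p-1\}$, and let $|\lambda|^{\pm1}$ be polynomial. Then $y_a\leftarrow y_a+\lambda G(\lfloor y_b\rfloor)$ is computed by a reversible program. It is valid at the points of any prescribed polynomial size with $0<y_b<Q^p$ and $\operatorname{dist}(y_b,\mathbb Z)>Q^{-C}$.*

*Proof.* Call a function $g$ on this set of values of $y_b$ *available* if $y_a\leftarrow y_a+g(y_b)$ has such a program for every $a\ne b$ and every polynomial size. Affine functions with polynomial coefficients are available, and so are sums of available functions. Multiples $\lambda g$ are obtained by conjugating with a scaling of $y_a$, and by reversing the program if $\lambda<0$.

If $g$ is available and $\operatorname{dist}(g,\mathbb Z)>Q^{-C'}$, then $\#_\Sigma\circ g$ is available. Indeed, scale a third coordinate $y_l$ so that $|y_l|<Q^{-C'}/2$, and add $g(y_b)$ to it. Add $\#_\Sigma(y_l)=\#_\Sigma(g(y_b))$ to $y_a$, and undo the first two operations.

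Put $g_i=\lfloor y_b/Q^i\rfloor$. Then $g_p=0$ and

$$g_i=Qg_{i+1}+\#_{\{1,\dots,Q\}}\big(y_b/Q^i-Qg_{i+1}\big).$$

By downward induction all $g_i$ are available, and hence so are the digits $g_i-Qg_{i+1}$ of $\lfloor y_b\rfloor$.

Finally, consider a gate whose inputs are available. Their concatenation $J\in\{0,\dots,N/Q-1\}$ is available. Let $g(J)$ be the output of the gate, and put $\Sigma=\{QJ'+i:\ 0\le J'<N/Q,\ 1\le i\le g(J')\}$. Then

$$g(J)=\#_\Sigma(QJ+Q+\tfrac12)-\#_\Sigma(QJ+\tfrac12),$$

so the output is available. Apply induction over the gates to the positive and negative parts of $G$. ∎

**Lemma 3.3 (Attaching a Label).** *Let $G:\{0,\dots,Q^p-1\}^d\to\mathbb N_0$ be cheap. Then $x\mapsto x+G(\lfloor Q^px\rfloor)e_2$ is computed by a reversible program. It is valid at all $x\in(0,1)^d$ for which every coordinate of $Q^px$ has distance greater than $Q^{-C}$ from $\mathbb Z$.*

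*Proof.* Pass to $y=Q^px$ and use Lemma 3.2 repeatedly. Add $Q^{(i-1)p}\lfloor y_i\rfloor$ to $y_1$ for $i=2,\dots,d$. Now $\lfloor y_1\rfloor$ contains all digits of $\lfloor Q^px\rfloor$, so we can add $Q^pG$ to $y_2$. Undo the additions to $y_1$, reading the old value of $\lfloor y_2\rfloor$ as the new value modulo $Q^p$. Scale back. ∎

### 3.2. Beckmann's Transport Map as a Program

We use the Beckmann vector field of [9, Section 2], which goes back to Dacorogna and Moser [8].

**Lemma 3.4 (A Regular Transport Map).** *For $\mu\in\mathcal T$ there is a diffeomorphism $\Gamma$ of $\bar\Omega$ with $\|\det D\Gamma-f_\mu\|_\infty\le CK^{-s}$. It is a composition of boundedly many diffeomorphisms $\Gamma_i$ that satisfy $\|D\Gamma_i-I\|\le1/2$ and $\|\Gamma_i^{\pm1}\|_{C^r}\le C_rK^{r-1}$ for all $r\ge1$.*

*Proof.* Extend $f_\mu$ to $\mathbb R^d$ with bounded $C^s$ norm. Mollify it at scale $1/K$ with a kernel whose moments of orders $1,\dots,\lceil s\rceil$ vanish, and normalize. We obtain a density $g\ge1/(2H)$ with $\|g-f_\mu\|_\infty\le CK^{-s}$ and $\|g\|_{C^r}\le C_rK^{r-1}$ for $r\ge1$.

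Solve $\Delta u=g-1$ with homogeneous Neumann conditions. The Schauder estimate ([1]; see [9, Section 2.4]) gives

$$\|\nabla u\|_{C^r}\le C_r\|g-1\|_{C^{r-1,1/2}}\le C_rK^{r-1}.$$

Put $g_t=(1-t)g+t$ and $\xi=\nabla u/g_t$. This field is tangent to the boundary and satisfies $\partial_tg_t+\operatorname{div}(g_t\xi)=0$. Its time-one map $\Gamma$ therefore has $\det D\Gamma=g$.

The product and chain rules give $\|D^r\xi\|\le C_rK^{r-1}$ for $r\ge1$. So $K\xi(\cdot/K,t)$ has bounded derivatives of every positive order. By the variational equations, so do its forward and backward flow maps. Scale back, and split $[0,1]$ into boundedly many short intervals. ∎

To gain room for computation, we move the mass away from the boundary. Fix $\alpha\in\mathbb N$. The flow of $-(1-4|y|^2)y$ for time $\alpha\log Q$ is

$$P(y)=Q^{-\alpha}y\,\big(1-4(1-Q^{-2\alpha})|y|^2\big)^{-1/2}.\tag{3.1}$$

Its inverse is obtained by changing the sign of $\alpha$. Both maps have polynomial $C^2$ norms and symmetric positive definite Jacobians. By Lemma 3.1, the maps $P^{\pm1}$ and $\Gamma_i^{\pm1}$ and their Jacobians are cheap. Put

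$$T=P\circ\Gamma\circ P^{-1},\qquad X=\{x:\ |x|<\tfrac1{10},\ |T(x)|<\tfrac1{10}\}.$$

**Theorem 3.5 (Programming the Transport).** *For every $\beta>0$ there is a program $S$, valid on an open set $U\subseteq X$, such that $\operatorname{vol}(X\setminus U)\le Q^{-\beta}$ and $|S-T|+|\ell_S-\ell_T|\le Q^{-\beta}$ on $U$.*

*Proof.* *Factorization.* By the chain rule, $DT(x)$ is a product of boundedly many cheap matrices whose symmetric parts are at least $Q^{-C}I$. Their leading principal minors are at least $Q^{-Cd}$. The entries of their LDU factorizations are minors divided by leading principal minors, so they are cheap.

Hence $DT(x)$ is a bounded product, in an order independent of $x$, of scalings $z_a\leftarrow e^{g(x)}z_a$ and shears $z_a\leftarrow z_a+g(x)z_b$, with cheap functions $g$. Such a shear is the product of the constant shear with coefficient $-Q^C$ and the shear with coefficient $g(x)+Q^C\ge1$. The latter is the unit shear conjugated by a scaling. So we need only constant shears, and scalings with cheap exponents satisfying $|g|\le C\log Q$.

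*Approximation.* Translate so that $\Omega\subset(0,1)^d$. Let $\rho=Q^{-p}$, with $p$ to be chosen. For $x\in X$ put $j=\lfloor x/\rho\rfloor\in\mathbb Z^d$. Evaluate $T$ and the exponents $g$ at $\rho j$ by sufficiently accurate circuits. This gives a vector $b_j$ and a product $A_j$ within $\rho^2$ of $T(\rho j)$ and $DT(\rho j)$. Define

$$S(x)=b_j+A_j(x-\rho j).$$

Since $T^{\pm1}$ have polynomial $C^2$ norms, there is $C_0$ independent of $p$ such that, for large $p$,

$$|S-T|\le Q^{C_0}\rho^2,\qquad|\log\det A_j-\ell_T(x)|\le Q^{C_0}\rho,\qquad\det A_j\ge Q^{-C_0}.$$

*Recovering the cell.* Put $i=\lfloor S(x)/\rho^2\rfloor$, and evaluate the cheap map $T^{-1}$ at $\rho^2i$ with accuracy $\rho^2$. After enlarging $C_0$, the result lies within $Q^{C_0}\rho^2$ of $x$. Dividing it by $\rho$ and rounding down defines a cheap function $\hat\jmath(i)$, which we clip to the range of cell indices.

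Let $U_1$ consist of those $x\in X$ for which all coordinates of $x/\rho$ have distance greater than $\rho^{1/2}$ from $\mathbb Z$. For $p>2C_0$ we have $\hat\jmath(i)=j$ on $U_1$. In particular, $S$ is injective there. Let $U\subseteq U_1$ be the set on which $S(x)/\rho^2$ satisfies the same distance condition. Changing variables gives

$$\operatorname{vol}(X\setminus U)\le2d\rho^{1/2}(1+Q^{C_0}).$$

All the stated estimates hold once $p$ is large.

*The program.* Let $J=J(j)$ be the concatenation of the digits of $j$, and let $r$ be a large constant. For $|z|<Q^r/4$, we say that the point $y=z+Q^r(J+\frac12)e_b$ is $z$ *with label $J$ in coordinate $b$*. Then $\lfloor y_b/Q^r\rfloor=J$, with margin $1/4$.

By Lemma 3.2 we can add a rounded cheap function of $J$ to any other coordinate. In particular, we can move the label: add it to another coordinate, read it there, and subtract it from the old one. So we may always keep it outside two given coordinates. This provides constant shears of $z$, and translations of $z$ that depend on $j$.

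To multiply $z_a$ by $e^{g}$, where $g$ is a rounded exponent, first scale another unlabelled coordinate so that $|z_l|<1$. Then perform

$$z_l\leftarrow z_l+g,\qquad z_a\leftarrow z_ae^{z_l},\qquad z_l\leftarrow z_l-g,\qquad z_a\leftarrow z_ae^{-z_l},$$

and scale $z_l$ back.

Now attach the label $J(j)$ to $x\in U$ by Lemma 3.3 and a translation. Subtract $\rho j$, apply the factors of $A_j$, and add $b_j$. The result is $S(x)$ with label $J(j)$, which we move to coordinate $2$. By Lemma 3.3, another reversible program attaches to $z$ the label $J(\hat\jmath(\lfloor z/\rho^2\rfloor))$. It is valid at $z=S(x)$ and produces this same labelled point. Running it backwards leaves $S(x)$. ∎

### 3.3. Execution of Programs by the Runge–Kutta Scheme

Put

$$\sigma(x)=18\big[\mathtt{ReQU}(x-\tfrac13)-2\,\mathtt{ReQU}(x-\tfrac12)+\mathtt{ReQU}(x-\tfrac23)\big].$$

Then $\sigma=0$ for $x\le1/3$ and $\sigma=1$ for $x\ge2/3$. By homogeneity, $\epsilon^2\sigma(x/\epsilon)$ is a bounded network for $0<\epsilon\le1$. The cutoff $\chi(y)=\sigma(1-5|y|^2)$ equals $1$ for $|y|\le1/4$ and vanishes near $\partial\Omega$.

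Given a fixed time interval, choose a nondecreasing $C^2$ cubic spline $\tau$ that rises from $0$ to $1$ strictly inside the interval and has constant slope while $\frac14\le\tau\le\frac34$. A *phase* is a field $\tau'(t)w(y,\tau(t))$, where $w/N$ is a bounded network that vanishes on $\partial\Omega$.

A sum of boundedly many phases on disjoint intervals has the form $Nv$, with $v$ a bounded network. Since $h$ is small, no step of (2.1) meets two phases. The numerical map of the sum is therefore the composition of the numerical maps of the phases. In the next two lemmas, all fields are understood to be multiplied by $\chi$.

**Lemma 3.6 (Affine Maps).** *Let $\mathcal A$ be an affine map of positive determinant such that the coefficients of $\mathcal A^{\pm1}$ have modulus at most $e^{CN}$. There are boundedly many phases whose numerical map equals $\mathcal A$ on $\{|y|<\frac15,\ |\mathcal Ay|<\frac15\}$.*

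*Proof.* Work where $\chi=1$. For $w=\kappa e_a$ and for $w=\kappa y_be_a$, the scheme gives an exact translation or shear, with coefficient $\kappa\sum_kh\tau'(t_{k+1/2})=\kappa(1+O(h))$. For $w=\kappa y_ae_a$ or $w=\kappa y$ with $|\kappa|\le CN$, it gives an exact scaling by

$$\prod_k\Big(1+h\kappa\tau'(t_{k+1/2})\big(1+\tfrac h2\kappa\tau'(t_k)\big)\Big)=\exp\big(\kappa+O(hN^2)\big).\tag{3.2}$$

By the intermediate value theorem, we can prescribe each of these coefficients exactly.

A rotation is a bounded product of shears with bounded coefficients. By the singular value decomposition, the linear part of $\mathcal A$ is therefore a bounded product of the maps above. First contract by $e^{-C'N}$, with $C'$ large. Then apply the linear part and the correspondingly contracted translation, during which all points stay near the origin. Finally expand by $e^{C'N}$. The norm is monotone during the first and last phases, and half steps move points by $O(hN)$. Hence $\chi=1$ at all evaluations. ∎

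**Lemma 3.7 (Stretch and Count).** *Let $S$ be a stretch or a count. There are affine maps $\mathcal E,\mathcal D$ as in Lemma 3.6 and a phase with numerical map $Z$ such that, at all valid points $y$ of a prescribed polynomial size,*

$$|\mathcal Ey|,\ |Z\mathcal Ey|<\tfrac15,\qquad|\mathcal DZ\mathcal E-S|+|\ell_{\mathcal DZ\mathcal E}-\ell_S|\le Q^C(h+e^{-N}).$$

*Proof.* For a stretch with $|y_b|<CN$, let $\mathcal E=\mathcal D^{-1}$ divide $y_b$ by $10CN$ and the other coordinates by a large power of $Q$. Take $w=\pm10CNy_ay_be_a$. The claim follows from (3.2).

For a count, we work in coordinates dilated by $20$. Then $\chi=1$ on the ball of radius $5$, and we must stay within radius $4$. Regard coordinates $b$ and $a$ as the real and imaginary parts of a clock $c\in\mathbb C$, and call two further coordinates $(z,p)$. This is where we use $d\ge4$. Let $\delta=e^{-C_1N}$, with $C_1$ large. Any remaining coordinates are multiplied by $\delta$ in $\mathcal E$, stay fixed during the phase, and are restored by $\mathcal D$.

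Choose $\epsilon=Q^{-C}$ with $\operatorname{dist}(y_b,\mathbb Z)>5\epsilon$. Let $g_\pm(c)$ and $g_0(c)$ be the multiples of $\mathtt{ReQU}(\pm\operatorname{Im}c-\frac12)$ and $\mathtt{ReQU}(\operatorname{Re}c-\cos2\pi\epsilon)$ that have mean one on the unit circle. The normalizing factor of $g_0$ is polynomial. In the time variable $u=3N\tau-N\in[-N,2N]$, the phase is

$$\frac{dc}{du}=(2\pi\mathrm i-\kappa\pm\mathrm i\delta^5\phi)\,c,\qquad\frac{dp}{du}=20\,g_+(c)\,(z-\sigma(z)),\qquad\frac{dz}{du}=g_-(c)\,p,\tag{3.3}$$

where

$$\phi=g_0(c)\,\sigma(z)\,\sigma\Big(\frac1\epsilon\Big[\frac{|c|^2-r^2}{2r^2\delta^2}-u\Big]\Big).$$

The numbers $\kappa=O(hN)$ and $r=1+O(hN^2)$ are fixed in Step 1. By homogeneity, $\delta^5\phi$ is a bounded network. Its spatial $C^{1,1}$ norm is at most $Q^C\delta\le1$, and its spatial $C^1$ norm is at most $Q^C\delta^3\le\delta^2$. So (3.3) is a phase with $\|\eta\|\le CN$, where $C$ does not depend on $C_1$. We call (3.3) without the term $\delta^5\phi$ the *reference system*.

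*Step 1: the clock.* Let $c^*$ be the numerical reference clock started at $1$. While $\tau'$ has its constant value, a step multiplies $c^*$ by $1+x+x^2/2$, where $x=\vartheta(2\pi\mathrm i-\kappa)$ and $\vartheta=3Nh\tau'$. For $\kappa=0$ the modulus of this factor exceeds $1$. For $\kappa=\vartheta$ it is $e^{-\vartheta^2}(1+O(\vartheta^3))<1$.

Fix $\kappa\in(0,\vartheta)$ so that the modulus is exactly $1$. For $0\le u\le N+1$, all half step values of $c^*$ then have the same modulus, which we take as $r$. Every step has relative error $O(h^2N^2)$ compared with the undamped rotation. Therefore

$$c^*=e^{2\pi\mathrm iu}+O(hN^2)$$

at all full and half steps.

*Step 2: an orbit that spells $\Sigma$.* Up to this small error, $g_+$ acts for $u\in j+(\frac1{12},\frac5{12})$ and $g_-$ acts for $u\in j+(\frac7{12},\frac{11}{12})$, where $j\in\mathbb Z$. The function $g_0$ vanishes outside the windows $|u-j|<2\epsilon$. No step meets two of these intervals. Hence the numerical reference system passes from $u=j$ to $u=j+1$ by two exact shears,

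$$p_{j+1}=p_j+20w_j^+(z_j-\sigma(z_j)),\qquad z_{j+1}=z_j+w_j^-p_{j+1}.\tag{3.4}$$

The Riemann sums $w_j^\pm=1+O(hN^2)$ do not depend on $(z,p)$.

Put $z_{-N-1}=z_{2N}=0$, $w^-_{-N-1}=1$ and $p_j=(z_j-z_{j-1})/w^-_{j-1}$. On the cube given by $|z_j-\mathbf 1_\Sigma(j)|\le\frac14$ for $-N\le j<2N$, we have $|p_j|\le2$. The map

$$z_j\mapsto\mathbf 1_\Sigma(j)+\frac{p_{j+1}-p_j}{20w_j^+}$$

therefore sends the cube into itself, and it has a fixed point by Brouwer's theorem. Since $\sigma(z_j)=\mathbf 1_\Sigma(j)$ on the cube, the fixed point is an orbit of (3.4).

Let $\omega$ and $\omega'$ be the initial and final points of this orbit. The function $\sigma$ is constant within $1/12$ of every $z_j$, so (3.4) is affine near the orbit. For $\bar y\in\mathbb R^2$ of polynomial size and large $C_1$, it sends $\omega+\delta\bar y$ to $\omega'+\delta V\bar y$, where $\det V=1$ and $\|V^{\pm1}\|\le e^{CN}$. These reference trajectories stay within radius $3$. Their Jacobian is block triangular, with determinant $|c^*_{\rm end}|^2$.

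*Step 3: reading the orbit.* Let $\bar y$ be the entries of $y$ in the coordinates $(z,p)$. Define $\mathcal E$ by

$$c=1+\delta^2y_b+\mathrm i\delta^5y_a,\qquad(z,p)=\omega+\delta\bar y.$$

Compare (3.3) with the reference system started at $(1,\omega+\delta\bar y)$. By Lemma 2.1, positions and log-determinants differ by at most $e^{CN}\delta^2$ throughout, with $C$ independent of $C_1$.

We need the clock more precisely. Write $c=c^*\zeta$, so that $\zeta_0=1+\delta^2y_b+\mathrm i\delta^5y_a$. Dividing the step multipliers of the two clocks gives

$$\zeta_{k+1}/\zeta_k=1\pm\mathrm i\delta^5h\,u'(t_{k+1/2})\,\phi_{k+1/2}+O(Q^C\delta^5h^2).\tag{3.5}$$

Since $|\phi|\le Q^C$, we have $\zeta=\zeta_0+O(Q^C\delta^5)$ at all full and half steps. By the choice of $r$, the square bracket in $\phi$ equals $y_b-u+O(Q^C\delta^2)$ at every half step with $0\le u\le N+1$.

In the window $|u-j|<2\epsilon$ we have $\sigma(z)=\mathbf 1_\Sigma(j)$. If $j\in\Sigma$, the last factor of $\phi$ at the half steps is $1$ for $j<y_b$ and $0$ for $j>y_b$. The Riemann sum of $g_0$ over such a window is $1+O(Q^C(h+\delta))$. Multiplying out (3.5), we obtain

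$$\zeta_{\rm end}=1+\delta^2y_b+\mathrm i\delta^5\big(y_a\pm\#_\Sigma(y_b)\big)+O\big(Q^C\delta^5(h+\delta)\big).$$

Let $\mathcal D$ return

$$\delta^{-2}\big(\operatorname{Re}(c/c^*_{\rm end})-1\big),\qquad\delta^{-5}\operatorname{Im}(c/c^*_{\rm end}),\qquad\delta^{-1}V^{-1}\big((z,p)-\omega'\big)$$

as the new values of $y_b$, $y_a$ and $\bar y$. The position error is $O(Q^Ch+e^{CN}\delta)$. The determinants of $\mathcal D$ and $\mathcal E$ are positive and have product $|c^*_{\rm end}|^{-2}$. Hence $|\ell_{\mathcal DZ\mathcal E}|\le e^{CN}\delta^2$, while $\ell_S=0$. Taking $C_1$ large finishes the proof. ∎

**Theorem 3.8 (Execution of Programs).** *Let the program $S$ be valid on $U$, with $|x|\le1/8$ and $|S(x)|\le1/8$ there. There are boundedly many phases in $[\frac13,\frac23]$ whose numerical map $\hat S$ satisfies*

$$|\hat S-S|+|\ell_{\hat S}-\ell_S|\le Q^C(h+e^{-N})\quad\text{on }U.$$

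*Proof.* Replace each stretch and count by the map $\mathcal DZ\mathcal E$ of Lemma 3.7. On a ball of radius $Q^{-C}$ about a valid point, an instruction remains valid with a larger constant. On that ball, the instruction and its log-determinant are $Q^C$-Lipschitz. The error bound follows by induction over the boundedly many instructions.

Merge the affine maps before, between and after the maps $Z$. Each merged map has input and output of norm less than $1/5$, so Lemma 3.6 realizes it exactly on a neighborhood of that input. ∎

Finally, place the phases $w=\mp\alpha\log Q\,(1-4|y|^2)y$, without cutoff, in $[0,\frac13]$ and $[\frac23,1]$. Call their numerical maps $\hat P$ and $\check P$. Their exact time steps have the form $\mathrm{id}+h\tilde F_k$, with $\|F_k-\tilde F_k\|_{C^1}\le Ch\log^2Q$. Lemma 2.1 with $M=C\log Q$ gives

$$|\hat P-P|+|\ell_{\hat P}-\ell_P|+|\check P-P^{-1}|+|\ell_{\check P}-\ell_{P^{-1}}|\le Q^Ch.\tag{3.6}$$

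## 4. Main Results

### 4.1. Model Error Bounds

**Theorem 4.1 (Density Approximation by a Bounded Network).** *In the setting of Section 3, for every $\mu\in\mathcal T$ there is a bounded network $v$, vanishing on $\partial\Omega$, such that $\Psi=\Psi^h(Nv)$ satisfies*

$$\mathrm{KL}\big(\mu\,\|\,(\Psi^{-1})_*\nu\big)\le CK^{-2s}=CN^{-2sR/(dR+d+1)}.$$

*Proof.* Choose $\alpha$ with $NQ^{-\alpha}\le K^{-2s}$. Take $S$ from Theorem 3.5 and $\hat S$ from Theorem 3.8, and put $\Psi=\check P\circ\hat S\circ\hat P$.

By (3.1), we have $|P(y)|<1/20$ outside a set of measure $CQ^{-2\alpha}$. Since $\det D\Gamma$ is bounded below, the same holds for $T(P(y))=P(\Gamma(y))$. Where both inequalities hold, (3.6) gives $\hat P(y)\in X$. The points with $\hat P(y)\in X\setminus U$ have measure at most $Q^{C-\beta}$. On $Y=\hat P^{-1}(U)$, the chain rule for $\Gamma=P^{-1}\circ T\circ P$ gives

$$|\ell_\Psi-\ell_\Gamma|\le Q^{C-\beta}+Q^{C'}(h+e^{-N}).$$

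In both estimates, $C$ is independent of $\beta$. Choose $\beta$ large, and then the exponent in the bound on $h$. We obtain $\nu(\Omega\setminus Y)\le Q^{-\alpha}$, and $|\ell_\Psi-\ell_\Gamma|\le Q^{-\alpha}$ on $Y$.

Put $f=f_\mu$ and $g=\exp\ell_\Psi$. Both $g$ and $\det D\Gamma$ integrate to one, so $\int_{\Omega\setminus Y}g\,d\nu\le CQ^{-\alpha}$. The divergence is the integral of $f\log(f/g)-f+g$. On $Y$, this integrand is at most $(f-g)^2/g\le CK^{-2s}$. Elsewhere it is at most $CN+g$, by Lemma 2.1. The total is at most $CK^{-2s}+CNQ^{-\alpha}$. ∎

**Theorem 4.2 (Sharp Model Error).** *Let $d\ge4$ and $\gamma>0$. There is $L_0=L_0(d,s,H,\gamma)$ such that for all $L,W\ge L_0$ and all $h$ satisfying (2.2),*

$$B^{-2s/d-\gamma}\le\sup_{\mu\in\mathcal T}\varepsilon^{\rm model}(\mu)\le B^{-2s/d+\gamma}.$$

*The lower bound holds in every dimension.*

*Proof.* For the upper bound, choose $R$ large and $\gamma'>0$ small. Let $Q$ be the largest even integer with $N\le B^{1-\gamma'}$, so that $N\ge B^{1-\gamma'}/2$. Condition (2.2) gives $h\le Q^{-L}$, which is small enough for Section 3 when $L_0$ is large. Theorem 4.1 and Lemma 2.3 give the claim.

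For the lower bound, add to the constant density $1$ about $k^d$ disjoint smooth bumps of mean zero, width $1/k$ and height $\pm ck^{-s}$. By the Varshamov–Gilbert lemma [17, Lemma 2.9], this gives $\exp(ck^d)$ members of $\mathcal T$ with pairwise $L^1$ distances at least $ck^{-s}$.

Suppose that all of them have model error below $c'k^{-2s}$, with $c'$ small. By Pinsker's inequality, their approximants are $ck^{-s}/2$-separated in $L^1$. The logarithms of the approximants are then $c''k^{-s}$-separated in the uniform norm. Lemma 2.4 gives $ck^d\le CLW^2(M+\log k)$. This is false for $k=\lceil C'(LW^2M)^{1/d}\rceil$ with $C'$ large. Hence the supremum is at least $c(LW^2M)^{-2s/d}$, and the last part of Lemma 2.4 finishes the proof. ∎

### 4.2. Generalization Error Bounds

**Theorem 4.3 (Sharp Generalization Error).** *Let $d\ge4$ and $\gamma>0$. There is $L_0=L_0(d,s,H,\gamma)$ such that for all $L,W\ge L_0$, all $h$ satisfying (2.2), every $\mu\in\mathcal T$ and every $n\ge1$,*

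$$B^{1-\gamma}\min\{1,\sqrt{B/n}\}\le\mathbb E\,\varepsilon_n^{\rm gen}\le B^{1+\gamma}\min\{1,\sqrt{B/n}\}.$$

*The upper bound holds in every dimension.*

*Proof.* *Upper bound.* Lemma 2.4 gives $\varepsilon_n^{\rm gen}\le CM$. The class $\{\log f_\theta\}$ contains the zero function. Hoeffding's and Dudley's inequalities [18, Corollary 5.25] therefore give

$$\mathbb E\,\varepsilon_n^{\rm gen}\le\frac C{\sqrt n}\int_0^{CM}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\le CM\sqrt{\frac{LW^2M}n}.$$

Now apply the last part of Lemma 2.4.

*Lower bound.* Take $R=1$, choose $Q$ as in the previous proof, and choose $\alpha$ with $Q^\alpha\ge N$. Put $u(x)=NQ^\alpha x_1$. For noninteger $u$ we have $\mathbf 1_\Sigma(\lfloor u\rfloor)=\#_\Sigma(u)-\#_\Sigma(u-1)$. Subtract $N$ times this quantity from $x_2$, stretch $x_3$ by $x_2$, and restore $x_2$. This is a program $S_\Sigma$ for

$$x_3\leftarrow x_3\exp\big(x_2-N\mathbf 1_\Sigma(\lfloor u(x)\rfloor)\big).$$

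It satisfies the assumptions of Theorem 3.8 on $U=\{|x|<\frac1{10},\ \operatorname{dist}(u(x),\mathbb Z)>Q^{-\beta}\}$. As in the proof of Theorem 4.1, the set $Y=\hat P^{-1}(U)$ has $\mu(\Omega\setminus Y)\le CN^{-2}$ for large $\beta$. It does not depend on $\Sigma$.

By Lemma 2.3, the log-determinant $\ell_\Sigma$ of $\hat S_\Sigma\circ\hat P$ is a log-density of the hypothesis space. Put $Y_j=\{y:\lfloor u(\hat P(y))\rfloor=j\}$ for $1\le j\le N$. Theorem 3.8 and Lemma 2.1 give

$$\ell_\emptyset-\ell_\Sigma=N\sum_{j\in\Sigma}\mathbf 1_{Y_j}+r_\Sigma,\qquad|r_\Sigma|\le\bar r:=1+CN\mathbf 1_{\Omega\setminus Y}.$$

Let $\Sigma$ collect the indices of either the positive or the negative numbers $(\mu_n-\mu)(Y_j)$. One of these choices shows that

$$2\varepsilon_n^{\rm gen}\ge\frac N2\sum_{j=1}^N|(\mu_n-\mu)(Y_j)|-\max_\Sigma|(\mu_n-\mu)(r_\Sigma)|.\tag{4.1}$$

We have $\|\bar r\|_{L^2(\mu)}\le C$, so the last term has expectation at most $C$. By symmetrization and the maximal inequality for $2^N$ sub-Gaussian variables, its expectation is also at most $C\sqrt{N/n}$.

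The inverse of $Q^\alpha P$ is $x\mapsto x(1+4(1-Q^{-2\alpha})|x|^2)^{-1/2}$. Its Jacobian determinant is bounded below for $|x|\le3$. By (3.6), it maps the slab $\{|x|\le3,\ |Nx_1-j-\frac12|<\frac14\}$ into $Y_j$. Hence $\mu(Y_j)\ge c/N$. Since the $Y_j$ are disjoint, also $1-\mu(Y_j)\ge c$.

The centered binomial variable $\xi=n(\mu_n-\mu)(Y_j)$ thus has variance $v\ge cn/N$. Its fourth moment is at most $v+3v^2$. Hölder's inequality gives

$$\mathbb E|\xi|\ge\frac{v^{3/2}}{(v+3v^2)^{1/2}}\ge\tfrac12\min\{v,\sqrt v\}.$$

Taking expectations in (4.1) yields $\mathbb E\,\varepsilon_n^{\rm gen}\ge(cN-C)\min\{1,\sqrt{N/n}\}$. Since $N\ge B^{1-\gamma'}/2$, the claim follows. ∎

*Remark 4.4.* The $2^N$ functions $\ell_\Sigma$ are $N/2$-separated in the uniform norm, and their parameters lie in a cube of dimension at most $2LW^2$. By the pigeonhole principle, the Lipschitz constant of $\theta\mapsto\log f_\theta$ is at least $\exp(B^{1-\gamma})$. So an exponentially large Lipschitz constant, as found in [9], is unavoidable. Only its logarithm enters the generalization error.

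### 4.3. Minimax Rates and PAC-Learnability

Write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\nu$. We first note that bounded width suffices to tune $B$. Given $W_0$ and a large number $b$, let $L$ be the largest integer with $W_0^{2^{L-1}}\le b$, and put $W=\lfloor b^{2^{1-L}}\rfloor$. If $W_0$ is large in terms of $\gamma'>0$, then

$$W_0\le W<W_0^2,\qquad L\le\log_2\log b,\qquad b^{1-\gamma'}\le B\le b.\tag{4.2}$$

Moreover, $L\to\infty$ as $b\to\infty$.

**Theorem 4.5 (Minimax Learning with $O(\log\log n)$ Weights).** *Let $d\ge4$ and $\gamma>0$. There are bounded widths $W_n$ and depths $L_n\le\log_2\log n$ such that the following holds for large $n$ and all step sizes satisfying (2.2). Every empirical risk minimizer $\hat\mu_n$, together with the mixture $\tilde\mu_n=(1-\frac1n)\hat\mu_n+\frac1n\nu$, satisfies*

$$\sup_{\mu\in\mathcal T}\mathbb E\big[d_H^2(\mu,\hat\mu_n)+\mathrm{KL}(\mu\|\tilde\mu_n)\big]\le n^{-\frac{2s}{2s+d}+\gamma}.$$

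*For either loss, every estimator has worst case risk at least $cn^{-2s/(2s+d)}$.*

*Proof.* We use the standard argument for sieve estimators (compare [19]). Let $\mathcal G$ be a minimal set of model densities whose logarithms form a $1/n$-net, and put $f=f_\mu$. For $g\in\mathcal G$ let

$$V_g=\tfrac n2d_H^2(f,g)+\tfrac12\sum_i\log\frac gf(X_i).$$

Since $\mathbb E\sqrt{g/f}(X_1)=1-d_H^2(f,g)/2$, we have $\mathbb Ee^{V_g}\le1$. Jensen's inequality gives $\mathbb E\max_gV_g\le\log|\mathcal G|$.

The net element nearest to $\hat\mu_n$ has total log-likelihood within $1$ of the maximum. Its squared Hellinger distance from $\hat\mu_n$ is at most $1/n$. Therefore

$$\mathbb E\,d_H^2(\mu,\hat\mu_n)\le2\varepsilon^{\rm model}(\mu)+\frac{C(1+\log|\mathcal G|)}n\le2B^{-2s/d+\gamma'}+\frac{CB^{1+\gamma'}\log n}n,$$

by Theorem 4.2 and Lemma 2.4. Apply (4.2) with $b=n^{d/(2s+d)}$ and $\gamma'$ small.

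For the mixture, use $\mathrm{KL}(f\|g)\le C(1+\log\|f/g\|_\infty)\,d_H^2(f,g)$ [6, Lemma 5]. The density ratio is at most $Hn$, and $d_H^2(\hat\mu_n,\tilde\mu_n)\le2/n$. This costs one further logarithm.

The lower bound is classical [17, Chapter 2]. It follows from Fano's inequality for the bump family of Theorem 4.2, whose pairwise divergences are $O(k^{-2s})$, with $k=\lceil Cn^{1/(2s+d)}\rceil$. ∎

Without mixing, the decomposition (2.3) already gives a polynomial sample requirement.

**Corollary 4.6 (Polynomial PAC Bound).** *Let $d\ge4$ and $\gamma>0$. For small $\varepsilon$ there is an architecture of bounded width and depth $O(\log\log(1/\varepsilon))$ with the following property. For all $\mu\in\mathcal T$, all $\delta\in(0,1)$ and all $h$ satisfying (2.2), we have $\Pr(\mathrm{KL}(\mu\|\hat\mu_n)>\varepsilon)\le\delta$ whenever*

$$n\ge\varepsilon^{-2-d/s-\gamma}\big(\varepsilon^{-d/(2s)}+\log(1/\delta)\big).$$

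*Proof.* Use (4.2) with $b=\varepsilon^{-d/(2s)-\gamma/4}$ and $\gamma'$ small. Theorem 4.2 makes the model error at most $\varepsilon/2$. Changing one sample changes $\varepsilon_n^{\rm gen}$ by at most $CM/n$. By Theorem 4.3 and McDiarmid's inequality [18, Theorem 3.11], with probability at least $1-\delta$,

$$\varepsilon_n^{\rm gen}\le CB^{1+\gamma'}\sqrt{\frac{B+\log(1/\delta)}n}\le\frac\varepsilon4.$$

Now apply (2.3). ∎
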